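\documentclass[preprint,3p,times,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Varh}{\widehat{\operatorname{Var}}}

\journal{~}
\begin{document}
\begin{frontmatter}
\title{A Short Proof of Consistency of Goodness-of-Fit Tests for Latent Class Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Latent class models describe ordinal responses by dividing the respondents into an unknown number of groups. Qing (2026) estimates this number by increasing a candidate value until the largest singular value of a normalized residual matrix falls below a threshold. The main theorem of that work is the consistency of this estimator, with the number of classes allowed to grow. We give a short proof whose only cited ingredient is Hoeffding's inequality. It rests on one event: in every true class, each affine function of the responses has nearly the correct empirical second moment. On this event, the residual matrix of the correct fit is almost an isometry, and that of every fit with too few classes has a large norm. No perturbation analysis is needed, and the threshold may be chosen from a wider range than before. The same argument gives the null and power theorems for the statistic and the results for its ratio version.
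\end{abstract}
\begin{keyword}
Latent class model \sep goodness-of-fit \sep sequential testing \sep spectral norm
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Questionnaires and educational tests often record answers on an ordered scale $\{0,1,\dots,M\}$. The answers of $N$ subjects to $J$ items then form an $N\times J$ matrix $R$. The latent class model (LCM) explains such a matrix by placing each subject in one of $K$ hidden classes, within which the items are independent \citep{goodman1974}. The analyst usually has to learn $K$ from $R$.

One way to do so is to fit $K_0=1,2,\dots$ classes and to stop once the residuals look like noise. For stochastic block models, \citet{bickel2016} and \citet{lei2016} measured the fit by extreme eigenvalues of a normalized residual matrix. \citet{qing2026} carried this approach over to the LCM with binomial responses, and introduced a statistic $T_{K_0}$ and a sequential estimator called GoF-LCM. Theorems~1 and~2 of that paper say that $T_{K_0}$ is small for $K_0=K$ and large for $K_0<K$. They lead to its main result, Theorem~3, that GoF-LCM is consistent.

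The only proof we know is the original one. For $K_0=K$, it compares the residual matrix with an oracle matrix, bounds the oracle by a sharp inequality of \citet{bandeira2016}, and bounds the difference through Frobenius and entrywise estimates for the fitted parameters. For each $K_0<K$, it extracts a submatrix, splits it into signal and noise, and controls the fitted variances on further events. A union bound over the candidates completes the argument.

This paper gives a simpler proof. Our contributions are the following.
\begin{itemize}
\item We treat all candidates on a single event, which involves the true classes only (Lemma~\ref{lem:event}). Because it concerns affine functions, it controls the centering and the scaling of the residuals together.
\item We deduce the behavior of the statistic from two short deterministic lemmas. Lemma~\ref{lem:null} writes a squared residual norm as an average of sample variances, which replaces the perturbation analysis. Lemma~\ref{lem:alt} absorbs the fitted standard deviations into a test vector, so they need no lower bound.
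\item We obtain Theorems~1--5 of \citet{qing2026} under the same or weaker conditions. Our theorems and assumptions carry the same numbers as their counterparts there.
\end{itemize}

The tools are known. Lemma~\ref{lem:event} is the standard net argument for sample covariance matrices \citep[Theorem~5.39]{vershynin2012}, with a constant coordinate appended, and we prove it in full. The pigeonhole step in Lemma~\ref{lem:alt} is used by \citet{qing2026}. It also underlies Theorem~3.3 of \citet{lei2016}, a power bound for block models that holds for any classifier. Comparing two centers through a large common set of points is the idea of \citet[Lemma~5.2]{kumar2010} and of \citet[Lemma~1.4 and Section~2]{bhattacharyya2020}, and the latter use it to identify the number of clusters. What we add is the reduction of the whole analysis of $T_{K_0}$, including its data-dependent normalization, to these tools.

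Section~\ref{sec:model} sets up the model. Section~\ref{sec:statistic} analyzes the statistic, Section~\ref{sec:algorithms} treats the two estimators, and Section~\ref{sec:conclusion} concludes. All proofs are in \ref{app:proofs}.

\section{Model and problem}\label{sec:model}
We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The integer $M\ge1$ is fixed. Limits are taken as $N\to\infty$, and $J$ and $K$ may depend on $N$.

\subsection{Latent class model}
\begin{defin}[Latent class model with binomial responses]
Let $\mathcal C_1,\dots,\mathcal C_K$ be a fixed partition of $[N]$ with sizes $N_1,\dots,N_K$, and let $\Theta\in[0,M]^{J\times K}$. The entries of $R$ are independent, and
\[
R(i,j)\sim\mathrm{Binomial}\bigl(M,\Theta(j,k)/M\bigr),\qquad i\in\mathcal C_k,\ j\in[J].
\]
\end{defin}
Let $R_i\in\mathbb R^J$ be row $i$ of $R$, and let $\theta_k$ be column $k$ of $\Theta$. For $i\in\mathcal C_k$, the vector $R_i$ has mean $\theta_k$, and its $j$th coordinate has variance $h(\Theta(j,k))$, where
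\[
h(x)=x(1-x/M).
\]
On $[0,M]$ the function $h$ is $1$-Lipschitz, takes values in $[0,M/4]$, and vanishes only at the endpoints.

\subsection{Problem statement}
A \emph{fit with $K_0$ classes} is a partition $\hat{\mathcal C}_1,\dots,\hat{\mathcal C}_{K_0}$ of $[N]$, in which empty parts are ignored. As in \citet{qing2026}, the item parameters are estimated by class means: $\hat\theta_\kappa$ is the average of $R_i$ over $i\in\hat{\mathcal C}_\kappa$, and $\hat\Theta(j,\kappa)$ is its $j$th coordinate. A classifier $\mathcal M$ produces one fit from $R$ for each candidate $K_0$. The problem is to recover $K$ by testing $K=K_0$ against $K>K_0$ for successive candidates.

\section{Test statistic}\label{sec:statistic}
We first describe the event on which the argument takes place, and then determine how the statistic behaves on it.

\subsection{Empirical moments in the true classes}
\begin{assum}[Parameter boundedness]\label{ass:A1}
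All entries of $\Theta/M$ lie in $[\delta,1-\delta]$ for a constant $\delta\in(0,1/2]$.
\end{assum}
\begin{assum}[Class balance]\label{ass:A2}
All class sizes lie in $[c_0N/K,\,N/(c_0K)]$ for a constant $c_0>0$.
\end{assum}
Since the class sizes add up to $N$, we have $c_0\le1$. Put
\[
b=\sqrt{\frac{M}{\delta(1-\delta)}}\ge2,\qquad \rho_N=\sqrt{\frac{K(J+\log K)}{N}}.
\]
Assumption~\ref{ass:A1} gives $M/\sqrt{h(\Theta(j,k))}\le b$ for all $j$ and $k$.

For a function $g$ on $\mathbb R^J$, let $\E_kg$ be its integral under the law of a row in class $k$, and let $\Eh_kg=N_k^{-1}\sum_{i\in\mathcal C_k}g(R_i)$. Let $\mathcal E_\epsilon$ be the event that
\begin{equation}\label{eq:event}
(1-\epsilon)\,\E_kf^2\le\Eh_kf^2\le(1+\epsilon)\,\E_kf^2
\qquad\text{for all $k\in[K]$ and all affine $f:\mathbb R^J\to\mathbb R$.}
\end{equation}
Since \eqref{eq:event} covers all $f$ at once, it may be applied with coefficients that depend on the data.

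\begin{lem}[Concentration of second moments]\label{lem:event}
Under Assumptions~\ref{ass:A1} and~\ref{ass:A2}, for $0<\epsilon\le1$,
\[
\Prob(\mathcal E_\epsilon^c)\le\exp\Bigl(6-\frac{c_0\,\epsilon^2}{64\,b^4\rho_N^2}\Bigr).
\]
\end{lem}
Lemma~\ref{lem:event} is the only probability estimate we need. It shows that $\Prob(\mathcal E_\epsilon)\to1$ whenever $\epsilon/\rho_N\to\infty$.

\subsection{Practical test statistic}
For a fit with $K_0$ classes, the normalized residual matrix and the statistic of \citet{qing2026} are
\[
\tilde R(i,j)=\frac{R(i,j)-\hat\Theta(j,\kappa)}{\sqrt{N\,h(\hat\Theta(j,\kappa))}}\quad(i\in\hat{\mathcal C}_\kappa),
\qquad
T_{K_0}=\|\tilde R\|-1-\sqrt{J/N},
\]
where an entry with zero denominator is set to $0$. We recall three more assumptions from that paper.

\begin{assum}[Separation condition]\label{ass:A3}
For constants $\zeta,c_1>0$, any two columns of $\Theta$ differ by at least $\zeta/2$ in at least $c_1J$ coordinates.
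\end{assum}
\begin{assum}[Growth conditions]\label{ass:A4}
(i) $K^2\log(N+J)=o(N)$ and (ii) $JK\log(JK)=o(N)$.
\end{assum}
\begin{assum}[Consistency of the classifier]\label{ass:A5}
With probability tending to one, the fit produced by $\mathcal M$ for $K_0=K$ is the true partition, up to labels.
\end{assum}
The inequality $x\le1+x\log x$ at $x=JK$ gives
\begin{equation}\label{eq:rho}
J\le N\rho_N^2\le1+2JK\log(JK).
\end{equation}
Thus Assumption~\ref{ass:A4} implies $\sqrt{J/N}\le\rho_N\to0$.

\begin{lem}[Residual norm of the correct fit]\label{lem:null}
Let Assumption~\ref{ass:A1} hold and let $0<\epsilon\le1/(2b)$. On $\mathcal E_\epsilon$, the fit given by the true partition satisfies $\bigl|\|\tilde R\|-1\bigr|\le3b\epsilon$.
\end{lem}

\begin{thm}[Null behavior]\label{thm:null}
Under Assumptions~\ref{ass:A1}, \ref{ass:A2}, \ref{ass:A4} and~\ref{ass:A5}, $T_K=O_P(\rho_N)$. In particular, $\Prob(T_K<\epsilon)\to1$ for every fixed $\epsilon>0$.
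\end{thm}

We turn to candidates $K_0<K$. The next bound holds for all fits, so it does not matter how $\mathcal M$ uses the data.

\begin{lem}[Residual norm under under-fitting]\label{lem:alt}
Let Assumptions~\ref{ass:A2} and~\ref{ass:A3} hold. On $\mathcal E_1$, every fit with $K_0<K$ classes satisfies
\[
\|\tilde R\|\ge\frac{\zeta}{2}\sqrt{\frac{c_0c_1J}{MKK_0}}-\sqrt2 .
\]
\end{lem}
The last assumption makes this bound large. Its constants are exactly those of \citet{qing2026}.

\begin{assum}[Signal-to-noise ratio]\label{ass:A6}
Let $C_{\mathrm{signal}}=\zeta\sqrt{c_0^3c_1/(2M)}$. For a constant $\eta_0>0$ and all large $N$,
\begin{equation}\label{eq:snr}
s_{K_0}:=C_{\mathrm{signal}}\frac{\sqrt J}{\sqrt K\,K_0}\ \ge\ s_*:=\frac5\delta+1+3\eta_0 .
\end{equation}
\end{assum}

\begin{thm}[Alternative behavior]\label{thm:alt}
Let Assumptions~\ref{ass:A1}--\ref{ass:A4} hold. With probability tending to one, simultaneously for all $K_0<K$ that satisfy \eqref{eq:snr} and all fits with $K_0$ classes,
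\begin{equation}\label{eq:power}
T_{K_0}\ge(4+2\eta_0)\,\frac{s_{K_0}}{s_*}\ge4+2\eta_0 .
\end{equation}
In particular, $\Prob(T_{K_0}>2\eta_0)\to1$ for any candidate $K_0<K$ satisfying Assumption~\ref{ass:A6}.
\end{thm}

\section{Algorithms}\label{sec:algorithms}
We now apply these bounds to the two estimators of \citet{qing2026}. As in that paper, Assumption~\ref{ass:A6} is here imposed on all $K_0<K$, and the threshold $\tau_N$ is positive. The search ends at $K_{\max}=\lfloor\sqrt{N/\log(N+J)}\rfloor$. We use only that $K\le K_{\max}$ for large $N$, which follows from Assumption~\ref{ass:A4}(i).

\subsection{GoF-LCM algorithm}
GoF-LCM returns the least $K_0\le K_{\max}$ with $T_{K_0}<\tau_N$, or $K_{\max}$ if there is none. The following is the main theorem.

\begin{thm}[Consistency of GoF-LCM]\label{thm:main}
Let Assumptions~\ref{ass:A1}--\ref{ass:A6} hold, with $K$ allowed to grow. Suppose that
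\begin{equation}\label{eq:tau}
\tau_N\le4\ \text{ for all large $N$}\qquad\text{and}\qquad\tau_N/\rho_N\to\infty .
\end{equation}
Then the output $\hat K$ of GoF-LCM satisfies $\Prob(\hat K=K)\to1$. In particular, this holds under the original condition
\begin{equation}\tag{Con1}\label{eq:con1}
\tau_N\to0\qquad\text{and}\qquad\frac{N\tau_N^2}{\max\{JK\log(JK),\,\log(N+J)\}}\to\infty .
\end{equation}
\end{thm}
Since $\rho_N\to0$, every constant threshold in $(0,4]$ satisfies \eqref{eq:tau}. The threshold therefore need not be matched to the growth of $J$ and $K$.

\begin{rem}[Two steps that are no longer needed]
The original proof of Theorem~\ref{thm:alt} keeps the fitted means away from $0$ and $M$ by applying tail bounds for independent variables to rows that $\mathcal M$ has selected from the same data. This step needs further justification: for $M=1$, a classifier that splits the subjects by their first answer puts the fitted means of that item at $0$ and $1$. Also, the original proof of Theorem~\ref{thm:main} lets a parameter $\eta$ in the inequality of \citet{bandeira2016} approach zero without tracking a constant that depends on $\eta$. Our proof contains neither step.
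\end{rem}

\subsection{RGoF-LCM algorithm}
For $K_0\ge2$ let $r_{K_0}=|T_{K_0-1}/T_{K_0}|$, read as $\infty$ if $T_{K_0}=0$. RGoF-LCM returns $1$ if $T_1<\tau_N$. Otherwise it returns the least $K_0\in\{2,\dots,K_{\max}\}$ with $r_{K_0}>\gamma_N$, or $K_{\max}$ if there is none. Let $c_{\mathrm{low}}=2\eta_0C_{\mathrm{signal}}/s_*$, which is again the constant of \citet{qing2026}.

\begin{thm}[Behavior of the ratio statistic]\label{thm:ratio}
Let Assumptions~\ref{ass:A1}--\ref{ass:A6} hold and let $K\ge2$. Then $r_K\to\infty$ in probability. Moreover, with probability tending to one,
\[
r_{K_0}\le\frac{\sqrt M}{c_{\mathrm{low}}}\sqrt K\,(K-1)\qquad\text{for all }2\le K_0<K .
\]
\end{thm}
The original statement assumes in addition that $K^3=o(N)$.

\begin{thm}[Consistency of RGoF-LCM]\label{thm:rgof}
Let $K$ be fixed, let Assumptions~\ref{ass:A1}--\ref{ass:A6} hold, and let $\tau_N$ satisfy \eqref{eq:tau}. If $\gamma_N\to\infty$ and $\gamma_N=o(\sqrt N)$, then the output $\hat K$ of RGoF-LCM satisfies $\Prob(\hat K=K)\to1$.
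\end{thm}
The original result requires $\gamma_N=o(\sqrt{N/\log J})$, and its proof takes $\tau_N$ to satisfy \eqref{eq:con1}. These conditions imply ours.

\section{Conclusion}\label{sec:conclusion}
Consistency of GoF-LCM follows from one estimate for second moments within the true classes and two deterministic observations. The sharp upper edge $1+\sqrt{J/N}$ of the noise spectrum plays no role, because $\sqrt{J/N}$ is negligible against every admissible threshold. Two limitations of the original theory remain. The argument needs $J=o(N)$, and it takes exact recovery at $K_0=K$ as a hypothesis. We have not revisited the separate analysis of the spectral classifier in the appendix of \citet{qing2026}, on which Theorems~\ref{thm:null}--\ref{thm:rgof} do not depend.

\appendix
\section{Technical proofs}\label{app:proofs}
We use the inequality of \citet{hoeffding1963} in the following form. If $X_1,\dots,X_n$ are independent with mean zero and $X_j$ lies in an interval of length $L_j$, then $\Prob(|\sum_jX_j|\ge t)\le2\exp(-2t^2/\sum_jL_j^2)$ for $t>0$.

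When a class $k$ is fixed, we write
\[
y_0(x)=1,\qquad y_j(x)=\frac{x_j-\Theta(j,k)}{\sqrt{h(\Theta(j,k))}}\quad(j\in[J]).
\]
Under the law of class $k$, the variables $y_1,\dots,y_J$ are independent with mean $0$ and variance $1$, and each lies in an interval of length $b$. Hence every affine function has the form $f_a=\sum_{j=0}^Ja_jy_j$ with $a\in\mathbb R^{J+1}$, and $\E_kf_a^2=\|a\|^2$.

\subsection{Proof of Lemma~\ref{lem:event}}
\begin{proof}
\textbf{Step 1. One function.} Fix $k$ and a unit vector $a$. Write $f_a=a_0+\beta\xi$, where $a_0^2+\beta^2=1$ and $\xi=\sum_{j\ge1}w_jy_j$ with $\|w\|=1$. By Cauchy--Schwarz, $f_a^2\le1+\xi^2$. By Hoeffding's inequality, $\xi^2/b^2$ exceeds $u>0$ with probability at most $2e^{-2u}$. Thus $W=f_a^2/b^2$ satisfies
\[
\E_ke^W\le e^{1/4}\Bigl(1+\int_0^\infty e^u\cdot2e^{-2u}\,du\Bigr)=3e^{1/4}<4 .
\]
For $|t|\le1$ the exponential series gives $e^{tW}\le1+tW+t^2e^W$, so $\E_ke^{tW}\le\exp(t\,\E_kW+4t^2)$. The rows are independent, so the exponential Markov inequality with $t=\pm\epsilon/(16b^2)$ yields
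\begin{equation}\label{eq:one}
\Prob\bigl(|\Eh_kf_a^2-1|>\epsilon/2\bigr)\le2\exp\Bigl(N_k\Bigl(4t^2-\frac{|t|\epsilon}{2b^2}\Bigr)\Bigr)=2\exp\Bigl(-\frac{N_k\epsilon^2}{64b^4}\Bigr).
\end{equation}

\textbf{Step 2. All functions.} Write $\Eh_kf_a^2-\|a\|^2=a^\top A_ka$ with $A_k$ symmetric. Then $\mathcal E_\epsilon$ is the event $\max_k\|A_k\|\le\epsilon$. Let $\mathcal N$ be a maximal $1/4$-separated subset of the unit sphere in $\mathbb R^{J+1}$. The open balls of radius $1/8$ around its points are disjoint and lie in a ball of radius $9/8$, so $|\mathcal N|\le9^{J+1}$. Every unit vector $a$ is within $1/4$ of some $u\in\mathcal N$, and then
\[
|a^\top A_ka-u^\top A_ku|=|(a-u)^\top A_k(a+u)|\le\|A_k\|/2 .
\]
Hence $\|A_k\|\le2\max_{u\in\mathcal N}|u^\top A_ku|$. Put $d=J+\log K\ge1$, so that $2K9^{J+1}\le e^{6d}$ and $N_k\ge c_0d/\rho_N^2$. Summing \eqref{eq:one} over $[K]\times\mathcal N$ gives
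\[
\Prob(\mathcal E_\epsilon^c)\le\exp\Bigl(d\Bigl(6-\frac{c_0\epsilon^2}{64b^4\rho_N^2}\Bigr)\Bigr).
\]
If the exponent is negative, we may replace $d$ by $1$. Otherwise the claim is trivial.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:null}}
\begin{proof}
Fix $k$ and $j\in[J]$. We have $4y_j=(1+y_j)^2-(1-y_j)^2$, and both squares have expectation $2$. So \eqref{eq:event} gives $|\Eh_ky_j|\le\epsilon$. Since $h$ is $1$-Lipschitz,
\begin{equation}\label{eq:scale}
\Bigl|\frac{h(\hat\Theta(j,k))}{h(\Theta(j,k))}-1\Bigr|\le\frac{|\hat\Theta(j,k)-\Theta(j,k)|}{h(\Theta(j,k))}=\frac{|\Eh_ky_j|}{\sqrt{h(\Theta(j,k))}}\le b\epsilon\le\frac12 .
\end{equation}
The variance of an affine $f$ in class $k$ is $\Var_kf=\min_t\E_k(f-t)^2$, and its sample variance is $\Varh_kf=\min_t\Eh_k(f-t)^2$. Applying \eqref{eq:event} to $f-t$ and minimizing over $t$ shows that $\Varh_kf$ lies between $(1-\epsilon)\Var_kf$ and $(1+\epsilon)\Var_kf$.

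For a unit vector $v\in\mathbb R^J$, put $g_k(x)=\sum_jv_jx_j/\sqrt{h(\hat\Theta(j,k))}$. Then
\[
\|\tilde Rv\|^2=\sum_{k=1}^K\frac{N_k}{N}\,\Varh_k\,g_k,
\qquad
\Var_kg_k=\sum_{j=1}^Jv_j^2\,\frac{h(\Theta(j,k))}{h(\hat\Theta(j,k))} .
\]
Together with \eqref{eq:scale}, this gives
\[
\frac{1-\epsilon}{1+b\epsilon}\le\|\tilde Rv\|^2\le\frac{1+\epsilon}{1-b\epsilon}.
\]
Therefore $\bigl|\|\tilde R\|-1\bigr|\le\bigl|\|\tilde R\|^2-1\bigr|\le2(1+b)\epsilon\le3b\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:null}}
\begin{proof}
Fix $L>0$ and take $\epsilon=L\rho_N$, which tends to zero. Lemmas~\ref{lem:event} and~\ref{lem:null}, Assumption~\ref{ass:A5} and the bound $\sqrt{J/N}\le\rho_N$ give
\[
\limsup_{N\to\infty}\Prob\bigl(|T_K|>(3bL+1)\rho_N\bigr)\le\exp\bigl(6-c_0L^2/(64b^4)\bigr).
\]
The right side tends to zero as $L\to\infty$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:alt}}
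\begin{proof}
We show that every true center is close to a fitted center. Given $k$, choose $\kappa$ so that $S=\mathcal C_k\cap\hat{\mathcal C}_\kappa$ is largest. Then $|S|\ge c_0N/(KK_0)$. Let $v\in\mathbb R^J$ be a unit vector. The function $f(x)=\langle x-\theta_k,v\rangle$ has $\E_kf^2\le M/4$, so on $\mathcal E_1$,
\[
\sum_{i\in S}\langle R_i-\theta_k,v\rangle^2\le N_k\,\Eh_kf^2\le2\cdot\frac{NM}{4}.
\]
Next put $w_j=v_j\sqrt{Nh(\hat\Theta(j,\kappa))}$, so that $\|w\|^2\le NM/4$. For $i\in\hat{\mathcal C}_\kappa$ we have $\langle R_i-\hat\theta_\kappa,v\rangle=(\tilde Rw)_i$. This remains true when some $h(\hat\Theta(j,\kappa))$ vanishes, because that mean is then $0$ or $M$ and all the responses it averages are equal to it. Hence
\[
\sum_{i\in S}\langle R_i-\hat\theta_\kappa,v\rangle^2\le\|\tilde R\|^2\cdot\frac{NM}{4}.
\]
The triangle inequality in $\mathbb R^S$ now gives $\sqrt{|S|}\,|\langle\theta_k-\hat\theta_\kappa,v\rangle|\le\frac12\sqrt{NM}\,(\|\tilde R\|+\sqrt2)$. As $v$ is arbitrary,
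\[
\|\theta_k-\hat\theta_\kappa\|\le\frac12\sqrt{\frac{MKK_0}{c_0}}\,\bigl(\|\tilde R\|+\sqrt2\bigr).
\]
Since $K_0<K$, two classes $k\ne l$ choose the same $\kappa$. By Assumption~\ref{ass:A3},
\[
\frac\zeta2\sqrt{c_1J}\le\|\theta_k-\theta_l\|\le\sqrt{\frac{MKK_0}{c_0}}\,\bigl(\|\tilde R\|+\sqrt2\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alt}}
\begin{proof}
Since $\rho_N\to0$, we have $\Prob(\mathcal E_1)\to1$, and $J\le N/4$ for large $N$. The first term of the bound in Lemma~\ref{lem:alt} equals $s_{K_0}\sqrt{K_0/2}/c_0$, which is at least $\frac23s_{K_0}$. Also $\sqrt2+1+\frac12<3$. So on $\mathcal E_1$, whenever $s_{K_0}\ge s_*$,
\[
T_{K_0}\ge\frac23s_{K_0}-3\ge\Bigl(\frac23s_*-3\Bigr)\frac{s_{K_0}}{s_*}.
\]
Finally, $\delta\le1/2$ gives $s_*\ge11+3\eta_0$, and hence $\frac23s_*-3\ge4+2\eta_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
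Take $\epsilon=\tau_N/(8b)$, which is at most $1/(2b)$ for large $N$. By \eqref{eq:tau} and Lemma~\ref{lem:event}, $\Prob(\mathcal E_\epsilon)\to1$. By Lemma~\ref{lem:null}, Assumption~\ref{ass:A5} and Theorem~\ref{thm:alt}, with probability tending to one,
\[
T_K\le3b\epsilon<\tau_N\qquad\text{and}\qquad T_{K_0}>4\ge\tau_N\quad\text{for all }K_0<K .
\]
The algorithm then stops exactly at $K$. For the last claim, \eqref{eq:rho} gives $N\rho_N^2\le3\max\{JK\log(JK),\log(N+J)\}$ for $N\ge2$. Thus \eqref{eq:con1} implies \eqref{eq:tau}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ratio}}
\begin{proof}
By Theorems~\ref{thm:null} and~\ref{thm:alt}, $T_K\to0$ in probability and $\Prob(T_{K-1}>4)\to1$. This proves the first claim.

Since $x^2\le Mx$ on $[0,M]$, the sample variance of item $j$ in a fitted class $\kappa$ is at most $M\hat\Theta(j,\kappa)-\hat\Theta(j,\kappa)^2=Mh(\hat\Theta(j,\kappa))$. Each column of $\tilde R$ therefore has squared norm at most $M$. Thus $\|\tilde R\|\le\sqrt{MJ}$ for every fit, as also observed by \citet{qing2026}. On the event of Theorem~\ref{thm:alt}, for $2\le K_0<K$, inequality \eqref{eq:power} now gives
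\[
0<T_{K_0-1}\le\sqrt{MJ},\qquad T_{K_0}\ge\frac{2\eta_0s_{K_0}}{s_*}\ge\frac{c_{\mathrm{low}}\sqrt J}{\sqrt K\,(K-1)} .
\]
Dividing proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rgof}}
\begin{proof}
By the proof of Theorem~\ref{thm:main}, with probability tending to one, $T_1<\tau_N$ holds exactly when $K=1$. Now let $K\ge2$. By Theorem~\ref{thm:ratio}, with probability tending to one the ratios $r_{K_0}$ with $2\le K_0<K$ are bounded by a constant, and hence lie below $\gamma_N$. Since $K$ is fixed, Theorem~\ref{thm:null} gives $T_K=O_P(\sqrt{J/N})$, and \eqref{eq:power} gives $1/T_{K-1}=O_P(1/\sqrt J)$. Hence $\gamma_N/r_K=O_P(\gamma_N/\sqrt N)=o_P(1)$, so $\Prob(r_K>\gamma_N)\to1$.
\end{proof}

\end{document}
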